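# Near-Optimal Sample Complexity of Stochastic Minimax Problems with Distributions Depending on One or Both Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu and Luo analyze a trust region algorithm for stochastic minimax problems with decision-dependent distributions. Their theorem gives almost sure convergence without a rate, and it requires strong concavity and a regression model in the outer variable alone. We give a proximal trust region algorithm that drives a stationarity measure to zero almost surely without either requirement. We also determine the sample complexity of the problem, up to logarithmic and dimension factors. Under $\mu$-strong concavity, an $\epsilon$-stationary point costs $\epsilon^{-6}+\mu^{-2}\epsilon^{-2}$ samples in their model, and $\epsilon^{-6}+\mu^{-2}\epsilon^{-4}$ samples when the distribution depends on both variables. Under $\rho$-weak concavity in an $m$-dimensional inner variable, a nearly $\epsilon$-stationary point costs $\epsilon^{-6}$ and $\epsilon^{-6}(1+\sqrt\rho/\epsilon)^m$ samples, respectively. The lower bounds hold for all randomized algorithms.

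**Key words.** Minimax optimization, decision-dependent distributions, trust region algorithm, sample complexity, lower bounds

## 1 Introduction

In pricing, lending and games between learning systems, a decision changes the data on which it is evaluated. A stochastic minimax problem with decision-dependent distributions (SMDD) has the form

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y),\qquad \mathcal L(x,y):=\mathbb E_{\omega\sim\mathcal D(x,y)}[l(x,y,\omega)],\tag{1}$$

where $\mathcal Y\subset\mathbb R^m$ and $\omega\in\mathbb R^d$. The loss $l$ is known and the distribution map $\mathcal D$ is unknown. One *sample* is an independent draw from $\mathcal D(x,y)$ at a chosen point.

A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$. Without strong concavity in $y$, the function $\Phi$ may be nonsmooth. Following [5], we call $x$ *nearly $\epsilon$-stationary* if some $u$ satisfies $\|u-x\|\le\epsilon$ and $\operatorname{dist}(0,\partial\Phi(u))\le\epsilon$.

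Wood and Dall'Anese [20] introduce SMDD and treat strongly convex–strongly concave objectives. Narang et al. [17] study strongly monotone decision-dependent games. For location-scale maps, Gao and Liu [8] obtain complexity $\mathcal O(\epsilon^{-(4+\delta)})$ for any $\delta>0$ in the nonconvex–strongly concave case, and $\mathcal O(\epsilon^{-8})$ in the nonconvex–concave case.

The closest work is by Gao, Liu and Luo [9], who build on Liu, Li and Sen [16]. They assume $\omega=\psi(x)+\xi$, with $\psi$ smooth and unknown, $\xi$ bounded, and $l$ strongly concave in $y$. Their Theorem 1 states that almost surely the trust region radii are square summable and $\nabla\Phi(x^k)\to0$. It gives no rate, and they point out that their method cannot handle a distribution that also depends on $y$.

We prove these two conclusions for a new algorithm and a general map $\mathcal D(x,y)$. When $\Phi$ is nonsmooth, a proximal stationarity measure replaces the gradient. We then prove upper and lower bounds of the following orders (Theorems 1 and 2).

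| Inner problem | Target | $\omega=\psi(x)+\xi$ | $\omega\sim\mathcal D(x,y)$ |
|---|---|---|---|
| $\mu$-strongly concave | $\epsilon$-stationary | $\epsilon^{-6}+\mu^{-2}\epsilon^{-2}$ | $\epsilon^{-6}+\mu^{-2}\epsilon^{-4}$ |
| concave | nearly $\epsilon$-stationary | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| $\rho$-weakly concave | nearly $\epsilon$-stationary | $\epsilon^{-6}$ | $\epsilon^{-6}(1+\sqrt\rho/\epsilon)^m$ |

Once $n\ge Cm\log^2(1/\epsilon)$, the bounds match up to logarithms, polynomials in $n$ and $m$, and a factor $C^m$ in the last entry. The lower bounds in the last column already hold for $\omega=\psi(x,y)+\xi$ with a strongly concave loss. Thus, letting $\psi$ depend on $y$ in the assumptions of [9] raises the optimal exponent from $6$ to $6+m$.

For decision-dependent *minimization*, Hikima and Takeda [11] and Liu et al. [15] obtain $\mathcal O(n^2\epsilon^{-6})$ samples, and Du, Xie and Dong [6] give a trust region method with $\mathcal O(n^3\epsilon^{-6})$. The paper [15] also covers nonsmooth objectives and asks for lower bounds. These methods use unbiased values of the objective, which samples do not directly provide for $\Phi$. Even given such values, the smooth bound of [15] would be $\mathcal O(n^2\mu^{-3}\epsilon^{-6})$, since $\Phi$ is only $\mathcal O(1/\mu)$-smooth. The exponent $6$ is therefore familiar. Our contribution is the sharp way in which $\mu$, $\rho$ and the dependence on $y$ enter. In particular, $\mu$ does not multiply the leading term, whereas it must for dimension-free zero-respecting stochastic gradient methods [21].

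We use several known ideas. Proximal reductions for minimax problems appear in [12, 19], local regression models in [9, 16], and the spherical derivative estimator in [7, 18]. Lemma 3 is a version of the pyramid method of Nemirovski and Yudin [18]; see also [1]. Our main lower bound uses the chain principle of [2, 3]. Lower bounds for minimization in fixed dimension are given in [22, 23], so we do not claim the low dimension of our chain as new. Its distinctive feature is that a constant fraction of its links each require a separate search over $\mathcal Y$.

Section 2 gives the algorithm and assumptions, Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. We count samples only, not arithmetic operations, and we have not optimized the dimension factors.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal B(x,r)$ is a closed ball, and $\partial$ is the Clarke subdifferential. A differentiable map is *$L$-Lipschitz* if its derivative has norm at most $L$, and *$\ell$-smooth* if its derivative has Lipschitz constant $\ell$. A function $f$ is *$\rho$-weakly concave* if $f-\frac\rho2\|\cdot\|^2$ is concave. In Sections 2 and 3, the constants $c,C$ and those in $\mathcal O$ depend only on the constants in Assumptions 1–3, never on $n,m,d,\mu,\rho$. In Section 4 they are absolute. $\widetilde{\mathcal O}$ also hides powers of logarithms.

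## 2 PTR Algorithm

Let $\ell\ge1$ be the smoothness constant of $\mathcal L$ specified below. Put

$$\lambda:=160\ell,\qquad P_x(u):=\Phi(u)+\lambda\|u-x\|^2,\qquad \widehat x:=\arg\min_u P_x(u),\qquad G(x):=\|x-\widehat x\|.$$

The algorithm calls a routine $\mathrm{Solve}(x,z,r,p)$, where $0<r\le1$, $\|z-x\|\le2$, and $p$ is a failure probability. The routine draws fresh samples and returns a point $u\in\mathcal B(z,r)$. The call is *accurate* if

$$P_x(u)\le\min_{\mathcal B(z,r)}P_x+5\ell r^2=\min_{\mathcal B(z,r)}P_x+\frac{\lambda r^2}{32}.\tag{2}$$

If $\omega=\psi(x)+\xi$, the routine estimates the Jacobian $\nabla\psi(z)$ by a matrix $\widehat B$ and draws $\omega^1,\dots,\omega^M$ at $z$. It forms the local linear model

$$\widehat{\mathcal L}(u,y):=\frac1M\sum_{i=1}^M l\big(u,y,\omega^i+\widehat B(u-z)\big),\qquad \widehat\Phi(u):=\max_{y\in\mathcal Y}\widehat{\mathcal L}(u,y),\tag{3}$$

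and returns a minimizer of $\widehat\Phi(u)+\lambda\|u-x\|^2$ over $\mathcal B(z,r)$. For a general map it uses cutting planes, as described in Proposition 2.

**Algorithm 1: Proximal Trust Region (PTR).** Given $x^0$ and $p\in(0,1)$, set $\delta_0=1$. For $k=0,1,\dots$:

1. Set $u^k=\mathrm{Solve}(x^k,x^k,\delta_k,p_k)$, where $p_k=p/(4(k+1)^2)$.
2. If $\|u^k-x^k\|\ge\frac34\delta_k$, *accept*: $x^{k+1}=u^k$ and $\delta_{k+1}=\delta_k$.
3. Otherwise, *reject*: $x^{k+1}=x^k$ and $\delta_{k+1}=\delta_k/2$.

**Algorithm 2: Refinement.** Given $x$, $\delta\le1$, $\bar r>0$ and $p$:

1. Set $z^0=x$ and $r_t=2^{-t}\delta$. Let $T$ be the least positive integer with $r_T\le\bar r$.
2. For $t=0,\dots,T$, set $z^{t+1}=\mathrm{Solve}\big(x,z^t,r_t,p/(2T+2)\big)$.
3. Return $z^{T+1}$.

Algorithm 1 replaces the ratio test of [9] by a test on the step length, and it never uses $\mu$. Algorithm 2 is run once, to turn near stationarity into a small gradient. This separation makes the cost of $\mu$ additive.

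**Assumption 1.** $\mathcal Y$ is compact and convex with diameter at most $D$, and $\Phi(x^0)-\inf\Phi\le\Delta<\infty$.

**Assumption 2.** $\mathcal L$ is $L$-Lipschitz and $\ell$-smooth on $\mathbb R^n\times\mathcal Y$, with $\ell\ge1$. For $\omega\sim\mathcal D(x,y)$, the variance of $l(x,y,\omega)$ is at most $\sigma^2$.

**Assumption 3.** $\omega=\psi(x)+\xi$, where the law of $\xi$ does not depend on $(x,y)$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma_0^2$. The loss $l$ is $L_1$-Lipschitz and $\ell_1$-smooth, and $\psi$ is $L_0$-Lipschitz and $\ell_0$-smooth.

**Assumption 4.** $\mathcal L(x,\cdot)$ is $\mu$-strongly concave for every $x$, where $0<\mu\le1$.

The *general case* means Assumptions 1 and 2. There, $\rho\in[0,\ell]$ denotes a number such that every $\mathcal L(x,\cdot)$ is $\rho$-weakly concave. The choice $\rho=\ell$ is always valid.

The *regression case* means Assumptions 1 and 3. There we take

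$$L=L_1(1+L_0),\qquad \ell=1+\ell_1(1+L_0)^2+L_1\ell_0,\qquad \sigma=L_1\sigma_0 .$$

By the chain rule, each map $(x,y)\mapsto l(x,y,\psi(x)+\xi)$ is $L$-Lipschitz and $\ell$-smooth, and Assumption 2 holds.

Assumption 4 is used only where stated. The algorithms may use all these constants except $\Delta$. The setting of [9] is contained in the regression case with Assumption 4.

We use Danskin's formula [4, Theorem 2.1]: the subdifferential $\partial\Phi(x)$ is the convex hull of the vectors $\nabla_x\mathcal L(x,y)$ over all maximizers $y$. The same holds for $\widehat\Phi$.

**Lemma 1.** *Under Assumptions 1 and 2, $P_x$ is $\lambda$-strongly convex, $2\lambda(x-\widehat x)\in\partial\Phi(\widehat x)$, and $G$ has Lipschitz constant $3$. If Assumption 4 also holds, then $\Phi$ is $\ell_\Phi$-smooth with $\ell_\Phi=\ell+\ell^2/\mu$.*

*Proof.* The function $\Phi+\frac\ell2\|\cdot\|^2$ is a maximum of convex functions, which gives the first two claims. Monotonicity of its subdifferential gives

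$$(2\lambda-\ell)\|\widehat x-\widehat x'\|^2\le2\lambda\langle x-x',\widehat x-\widehat x'\rangle.$$

Hence $\|\widehat x-\widehat x'\|\le2\|x-x'\|$, which gives the third claim. The last claim is [14, Lemma 4.3]. ∎

**Lemma 2.** *Let $\eta,r,p\in(0,1]$.*

*(i) If $\mathbb E\|Z-\mathbb EZ\|^2\le v^2$, then $\mathcal O((1+v^2/\eta^2)\log(2/p))$ independent copies of $Z$ suffice to estimate $\mathbb EZ$ within $\eta$ with probability at least $1-p$.*

*(ii) Let $f$ be a scalar or vector map on $\mathbb R^n$ that is $\mathcal O(1)$-Lipschitz and $\mathcal O(1)$-smooth. Suppose its values are observed without bias and with mean squared error $\mathcal O(1)$. Then $\mathcal O(n^2r^{-4}\log(2/p))$ observations suffice to estimate $\nabla f(z)$ within $r$ with probability at least $1-p$.*

*Proof.* (i) Form $\mathcal O(\log(2/p))$ group means, each from $1+\lceil36v^2/\eta^2\rceil$ copies. Each lies within $\eta/3$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so with probability at least $1-p$. Return a group mean that lies within $2\eta/3$ of more than half of the group means.

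(ii) Let $e$ be uniform on the unit sphere, let $h=cr$, and let $\widetilde f$ denote independent observations. Put

$$Z=\frac nh\big(\widetilde f(z+he)-\widetilde f(z)\big)e^\top.$$

By the divergence theorem, $\mathbb EZ$ is the average of $\nabla f$ over $\mathcal B(z,h)$. For small $c$ it is within $r/2$ of $\nabla f(z)$. Also $\mathbb E\|Z\|_F^2=\mathcal O(n^2/r^2)$. Apply (i) in the Frobenius norm with $\eta=r/2$. ∎

We need two facts about a convex body in $\mathbb R^q$. A closed halfspace containing its centroid contains at least $1/\mathrm e$ of its volume [10]. Some affine image of the body has centroid $0$ and lies between $\mathcal B(0,1)$ and $\mathcal B(0,q)$ [13, Theorem 4.1].

**Lemma 3.** *Let $f$ be continuous and convex on a compact convex set $K\subset\mathbb R^m$, with $\max f-\min f\le R$. Given $\eta>0$, one can find $z\in K$ with $f(z)\le\min f+\eta$ from $\widetilde{\mathcal O}(m^7)\log(2+R/\eta)$ values of $f$. Each value may have an arbitrary error of size at most $\nu$, where $\eta/\nu=\widetilde{\mathcal O}(m^{15/2})$.*

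*Proof.* Work in the affine hull of $K$, of dimension $q\le m$. The case $q=0$ is trivial. Otherwise put

$$s=\frac1{4q},\qquad \tau=\frac{s}{q^{3/2}},\qquad t_*=\lceil4\tau^{-2}\ln(2\sqrt q)\rceil,\qquad \nu=\frac{\tau\eta}{16(t_*+1)}.$$

Write $\widetilde f$ for observed values and $f_{\rm best}$ for the least true value at a queried point. We maintain a convex body $S\subset K$, initially $K$, such that $f\ge f_{\rm best}$ on $K\setminus S$.

In each round, choose affine coordinates in which $S$ has centroid $0$ and $\mathcal B(0,1)\subset S\subset\mathcal B(0,q)$. Query the $2q$ points at distance $s$ from $0$ on the coordinate axes. Let $z_0$ be the one with the largest observed value. By convexity,

$$f\le\widetilde f(z_0)+\nu\quad\text{on }\mathcal B(0,s/\sqrt q).\tag{4}$$

Given $z_t$, let $a=z_t/\|z_t\|$ and choose an orthonormal basis $(e_i)$ of $a^\perp$. Query

$$(1-\tau^2)z_t\quad\text{and}\quad(1-\tau^2)z_t\pm\tau\|z_t\|e_i .\tag{5}$$

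These points are nonzero and have squared norm at most $(1-\tau^2/2)\|z_t\|^2$. If one has observed value above $\widetilde f(z_t)-2\nu$, call it $z_{t+1}$ and continue. The round ends in one of two ways.

*No such point exists.* Then $f\le f(z_t)$ on the convex hull of the points (5). By convexity, $f\ge f(z_t)$ at all points of $K$ in the opposite cone

$$z_t+\Big\{\alpha a+\sum_i\gamma_ie_i:\ \alpha\ge\tau\sum_i|\gamma_i|\Big\}.$$

This cone contains $S\cap\{w:\langle a,w\rangle\ge2s\}$, since there $\alpha\ge s$ and $\sum_i|\gamma_i|\le q^{3/2}$. Replace $S$ by $S\cap\{\langle a,w\rangle\le2s\}$ and start a new round. Up to a null set, the removed part contains $2sa+(1-2s)(S\cap\{\langle a,w\rangle\ge0\})$. It therefore has at least $1/(2\mathrm e)$ of the volume of $S$.

*The point $z=z_{t_*}$ is reached.* Then $\|z\|\le s/(2\sqrt q)$. By (4), $f\le f(z)+(2t_*+2)\nu$ on $\mathcal B(z,s/(2\sqrt q))$. For $w\in S$, this ball contains $w'=z-\frac\tau4(w-z)$. Convexity gives $(1+\frac\tau4)f(z)\le f(w')+\frac\tau4f(w)$, so $f(w)\ge f(z)-\eta/2$. Thus $f_{\rm best}\le\min f+\eta/2$, and we stop.

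Let $w^*$ minimize $f$ and let $\theta=\min\{1,\eta/(2R)\}$. After $\mathcal O(q\log(2+R/\eta))$ cuts, $S$ has smaller volume than $w^*+\theta(K-w^*)$, on which $f\le\min f+\eta/2$. So again $f_{\rm best}\le\min f+\eta/2$, and we stop. Each round uses $\mathcal O(qt_*)$ queries. Returning the point with the least observed value loses at most another $2\nu\le\eta/2$. ∎

## 3 Convergence Analysis

Two propositions give the cost of an accurate call. Define

$$\Lambda(r):=\begin{cases}n^2+m&\text{in the regression case,}\\ n^3+nm^{23}\big(1+4D\sqrt\rho/r\big)^m&\text{in the general case.}\end{cases}$$

**Proposition 1.** *In the regression case, $\widetilde{\mathcal O}(\Lambda(r)r^{-4})$ samples suffice for both of the following to hold with probability at least $1-p$.*

*(i) The call $\mathrm{Solve}(x,z,r,p)$ is accurate.*

*(ii) Under Assumption 4, $\|g-\nabla\Phi(u)\|\le C(r+r^2/\mu)$ for all $u\in\mathcal B(z,r)$ and $g\in\partial\widehat\Phi(u)$.*

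*Proof.* By Lemma 2(ii), we can ensure $\|\widehat B-\nabla\psi(z)\|\le r/(2+2L_1)$ with probability at least $1-p/2$. Put $e(u)=\psi(z)+\widehat B(u-z)-\psi(u)$. On $\mathcal B(z,r)$ we then have

$$\|\widehat B-\nabla\psi(u)\|=\mathcal O(r),\qquad\|e(u)\|=\mathcal O(r^2),\qquad L_1\|e(u)\|\le\ell r^2.\tag{6}$$

Write $\omega^i=\psi(z)+\xi^i$ and $\widetilde{\mathcal L}(u,y)=\frac1M\sum_il(u,y,\psi(u)+\xi^i)$. At a fixed point, $\nabla\widetilde{\mathcal L}$ averages independent vectors with mean $\nabla\mathcal L$ and norm at most $L$. By the bounded differences inequality, its error exceeds $L(1+\sqrt{2t})/\sqrt M$ with probability at most $\mathrm e^{-t}$.

Take a net of $\mathcal B(z,r)\times\mathcal Y$ with mesh $r^2/(4\ell(D+2))$ and at most $(C/r^2)^{n+m}$ points. Both $\widetilde{\mathcal L}$ and $\mathcal L$ are $\ell$-smooth. A union bound therefore shows that $M=\widetilde{\mathcal O}((n+m)r^{-4})$ ensures, with probability at least $1-p/2$,

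$$\sup_{\mathcal B(z,r)\times\mathcal Y}\|\nabla\widetilde{\mathcal L}-\nabla\mathcal L\|\le\frac{r^2}{D+2}.\tag{7}$$

**Part (i).** By (7), $\widetilde{\mathcal L}-\mathcal L$ is within $r^2$ of a constant on $\mathcal B(z,r)\times\mathcal Y$. The third argument of $l$ in (3) equals $\psi(u)+\xi^i+e(u)$, so (6) gives $|\widehat{\mathcal L}-\widetilde{\mathcal L}|\le\ell r^2$. Hence $\widehat\Phi-\Phi$ is within $2\ell r^2$ of a constant on the ball, and (2) follows.

**Part (ii).** The chain rule, (6) and (7) give, uniformly on $\mathcal B(z,r)\times\mathcal Y$,

$$\|\nabla_u\widehat{\mathcal L}-\nabla_u\mathcal L\|=\mathcal O(r),\qquad\|\nabla_y\widehat{\mathcal L}-\nabla_y\mathcal L\|=\mathcal O(r^2).$$

Let $y'$ maximize $\widehat{\mathcal L}(u,\cdot)$ and let $y^*$ maximize $\mathcal L(u,\cdot)$. Strong concavity and the two optimality conditions yield

$$\mu\|y'-y^*\|^2\le\langle\nabla_y\mathcal L(u,y')-\nabla_y\mathcal L(u,y^*),\,y^*-y'\rangle\le\langle\nabla_y\mathcal L(u,y')-\nabla_y\widehat{\mathcal L}(u,y'),\,y^*-y'\rangle.$$

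Thus $\|y'-y^*\|=\mathcal O(r^2/\mu)$, and $\|\nabla_u\widehat{\mathcal L}(u,y')-\nabla\Phi(u)\|=\mathcal O(r+r^2/\mu)$. Danskin's formula gives the claim. ∎

In part (ii), only the error of order $r^2$ is divided by $\mu$. The larger Jacobian error does not enter the $y$-gradient directly, because $\psi$ does not depend on $y$.

**Proposition 2.** *In the general case, $\mathrm{Solve}(x,z,r,p)$ can be implemented with $\widetilde{\mathcal O}(\Lambda(r)r^{-4})$ samples so that it is accurate with probability at least $1-p$.*

*Proof.* Put $\eta=r^2/4$. Suppose for now that all estimates below have their stated accuracy.

**Step 1: the inner problem.** Let $h=\sqrt{\eta/\rho}$. Cover $\mathcal Y$ by at most $(1+2D/h)^m=(1+4D\sqrt\rho/r)^m$ cells $\mathcal Y\cap\mathcal B(y_j,h)$ with $y_j\in\mathcal Y$. If $\rho=0$, use the single cell $\mathcal Y$.

Fix $u$. On cell $j$, the function $-\mathcal L(u,y)+\frac\rho2\|y-y_j\|^2$ is convex and within $\eta/2$ of $-\mathcal L(u,y)$. Minimize it within $\eta$ by Lemma 3, using Lemma 2(i) for its values. One of the resulting points has $\mathcal L(u,y)\ge\Phi(u)-3\eta/2$.

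Estimate $\mathcal L(u,\cdot)$ within $\eta/4$ at each of these points. Let $y_u$ be the point with the largest estimate, and let $v_u$ be that estimate. Then

$$\mathcal L(u,y_u)\ge\Phi(u)-2\eta,\qquad|v_u-\Phi(u)|\le2\eta.\tag{8}$$

**Step 2: the outer problem.** Use Lemma 2(ii) to find $g_u$ within $r$ of $\nabla_x\mathcal L(u,y_u)$, and put $a_u=g_u+2\lambda(u-x)$. The function $\mathcal L(\cdot,y_u)+\lambda\|\cdot-x\|^2$ is $\lambda$-strongly convex and lies below $P_x$. So for every $w$,

$$\begin{aligned}P_x(w)&\ge P_x(u)-2\eta+\langle a_u,w-u\rangle-r\|w-u\|+\tfrac\lambda2\|w-u\|^2\\&\ge P_x(u)-\tfrac52\eta+\langle a_u,w-u\rangle.\end{aligned}\tag{9}$$

Start from $\mathcal B(z,r)$. Repeatedly take the centroid $u$ of the remaining set and discard the points with $\langle a_u,w-u\rangle\ge0$. Stop early if $a_u=0$, since then all points are discarded.

The function $P_x$ has Lipschitz constant $\mathcal O(1)$ on $\mathcal B(z,r)$. It is therefore within $\eta/2$ of its constrained minimum on a ball of radius $cr^2$ inside $\mathcal B(z,r)$. After $\mathcal O(n\log(2/r))$ cuts, a point of this small ball has been discarded. By (9), some centroid is then within $3\eta$ of the constrained minimum value. Return the centroid with the least $v_u+\lambda\|u-x\|^2$. By (8), its error is at most $7\eta\le5\ell r^2$.

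**Step 3: the sample count.** The number of estimates has a deterministic bound, so we may divide $p$ equally among them. This costs a factor $\widetilde{\mathcal O}(m)$ for the value estimates. Giving half of $p$ to the gradient estimates keeps their factor logarithmic. Each centroid then costs $\widetilde{\mathcal O}(m^{7+15+1}\eta^{-2})$ samples per cell, plus $\widetilde{\mathcal O}(n^2r^{-4})$ samples for $g_u$. ∎

**Lemma 4.** *Suppose the call in iteration $k$ of Algorithm 1 is accurate. If the step is rejected, then $G(x^k)<\delta_k$. If it is accepted, then*

$$\Phi(x^k)-\Phi(x^{k+1})\ge\tfrac\lambda2\,\delta_k\max\{\delta_k,G(x^k)\}.$$

*Proof.* Drop the index $k$, and let $\bar x$ minimize $P_x$ on $\mathcal B(x,\delta)$. Strong convexity and (2) give $\|u-\bar x\|\le\delta/4$. After a rejection, $\bar x$ therefore lies in the interior of the ball. Hence $\bar x=\widehat x$ and $G(x)<\delta$.

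After an acceptance,

$$\Phi(u)\le P_x(\bar x)+\tfrac1{32}\lambda\delta^2-\tfrac9{16}\lambda\delta^2\le P_x(\bar x)-\tfrac12\lambda\delta^2.$$

Since $P_x(\bar x)\le\Phi(x)$, this suffices when $G(x)\le\delta$. Otherwise put $t=\delta/G(x)$. Convexity and the bound $P_x(x)-P_x(\widehat x)\ge\frac\lambda2G(x)^2$ give

$$P_x(\bar x)\le P_x\big(x+t(\widehat x-x)\big)\le\Phi(x)-\tfrac\lambda2\delta G(x).\qquad∎$$

**Theorem 1.** *Consider the general case or the regression case, and let $\epsilon,p\in(0,1)$.*

*(i) Almost surely, Algorithm 1 satisfies $\sum_k\delta_k^2<\infty$ and $G(x^k)\to0$, and every accumulation point $x^*$ of its iterates satisfies $0\in\partial\Phi(x^*)$. Under Assumption 4, also $\|\nabla\Phi(x^k)\|\to0$ almost surely.*

*(ii) Stop at the first rejection with $\delta_k\le\epsilon/(4\lambda)$. With probability at least $1-p$, this takes $\mathcal O(\epsilon^{-2})$ iterations and*

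$$\widetilde{\mathcal O}\big(\Lambda(\epsilon/(8\lambda))\,\epsilon^{-6}\big)$$

*samples, and $x^k$ is nearly $\epsilon$-stationary.*

*(iii) Under Assumption 4, take $\rho=0$ and pass the pair $(x^k,\delta_k)$ from (ii) to Algorithm 2. Use $\bar r=c\min\{\epsilon,\sqrt{\mu\epsilon}\}$ in the regression case and $\bar r=c\epsilon\sqrt\mu$ in the general case, with $c$ small enough. With probability at least $1-p$, the output is $\epsilon$-stationary and the total number of samples is*

$$\widetilde{\mathcal O}\big((n^2+m)(\epsilon^{-6}+\mu^{-2}\epsilon^{-2})\big)\quad\text{in the regression case,}$$

$$\widetilde{\mathcal O}\big((n^3+nm^{23})(\epsilon^{-6}+\mu^{-2}\epsilon^{-4})\big)\quad\text{in the general case.}$$

*Proof.* **Step 1: almost sure convergence.** Write $G_k=G(x^k)$. Since $\sum_kp_k<p/2$, the Borel–Cantelli lemma shows that almost surely all but finitely many calls are accurate. Lemma 4 and Assumption 1 then give

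$$\sum_{k\text{ accepted}}(\delta_k^2+\delta_kG_k)<\infty.\tag{10}$$

The radii of rejected steps are distinct powers of $1/2$, so $\sum_k\delta_k^2<\infty$. Hence there are infinitely many rejections, and Lemma 4 gives $\liminf_kG_k=0$.

A rejection leaves $G_k$ unchanged. After an acceptance, Lemma 1 gives $|G_{k+1}^2-G_k^2|\le6\delta_kG_k+9\delta_k^2$. By (10), $G_k^2$ converges, and its limit must be $0$.

An accumulation point $x^*$ has $G(x^*)=0$, so $0\in\partial\Phi(x^*)$. Under Assumption 4, Lemma 1 gives $\|\nabla\Phi(x^k)\|\le(\ell_\Phi+2\lambda)G_k\to0$.

**Step 2: near stationarity.** With probability at least $1-p/2$, every call of Algorithm 1 is accurate. By Lemma 4, each radius $\delta$ is then used at most $1+2\Delta/(\lambda\delta^2)$ times. All radii used before stopping exceed $\epsilon/(8\lambda)$. Summing over powers of $1/2$ and applying Propositions 1 and 2 gives both counts.

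At the stopping point, $G(x^k)<\epsilon/(4\lambda)$. Lemma 1 shows that $x^k$ is nearly $\epsilon$-stationary.

**Step 3: refinement.** Write $(x,\delta)=(x^k,\delta_k)$. Outside a further event of probability $p/2$, the conclusions of Proposition 1 or 2 hold for every call in Algorithm 2.

We have $\widehat x\in\mathcal B(z^0,r_0)$. If $\widehat x\in\mathcal B(z^t,r_t)$, then (2) and strong convexity give $\|z^{t+1}-\widehat x\|\le r_t/4=r_{t+1}/2$. By induction, the output $u=z^{T+1}$ satisfies

$$P_x(u)-P_x(\widehat x)\le5\ell r_T^2,\qquad\|u-z^T\|\le\tfrac34r_T,\qquad\|u-x\|\le\tfrac98\delta.$$

In the general case, $P_x$ is $(\ell_\Phi+2\lambda)$-smooth, so

$$\|\nabla P_x(u)\|^2\le10\ell(\ell_\Phi+2\lambda)r_T^2=\mathcal O(r_T^2/\mu).$$

In the regression case, $u$ is an interior minimizer of the model, so $-2\lambda(u-x)\in\partial\widehat\Phi(u)$. Proposition 1(ii) gives

$$\|\nabla P_x(u)\|\le C(r_T+r_T^2/\mu).$$

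In both cases the choice of $\bar r$ makes $\|\nabla P_x(u)\|\le\epsilon/4$. Hence $\|\nabla\Phi(u)\|\le\epsilon/4+2\lambda\cdot\frac98\delta\le\epsilon$.

Finally, $r_T\ge\min\{\bar r,\delta\}/2$, and $\Lambda$ does not depend on $r$ here. Algorithm 2 thus uses $\widetilde{\mathcal O}(\Lambda\cdot(\bar r^{-4}+\epsilon^{-4}))$ samples. ∎

Theorem 1 of [9] also says that the iterates converge to a stationary point. This has to be read as a statement about accumulation points, as in part (i). Indeed, the loss $\log(1+\mathrm e^{-x})-y^2/2$ with $\mathcal Y=[-1,1]$ meets the assumptions of [9], yet its primal function has no stationary point.

## 4 Lower Bounds

Fix $\mu\in(0,1]$ and a large absolute constant $C_0$. Call an instance of (1) *standard* if:

- $\mathcal Y=\mathcal B(0,1)$, $d=1$, and $\Phi(0)-\inf\Phi\le C_0$;
- $\omega=\psi(x,y)+\xi$, where $\xi$ has density $\cos^2(\pi t/2)$ on $[-1,1]$;
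- $l$ and $\psi$ are twice continuously differentiable, $C_0$-Lipschitz and $C_0$-smooth;
- $l(x,\cdot,\omega)$ is $\mu$-strongly concave.

Standard instances satisfy Assumptions 1 and 2 with absolute constants. Those with $\psi=\psi(x)$ also satisfy Assumptions 3 and 4, and all four assumptions of [9].

Below, an algorithm may be adaptive and randomized. It knows $l$ and the law of $\xi$, and it draws at most $N$ samples. It *solves* a class if it succeeds with probability at least $2/3$ on every instance in the class. We assume throughout that $\epsilon$ is below a small absolute constant.

**Lemma 5.** *Run one algorithm in two experiments. In each, an answer is a function of the history and the current query, plus a fresh copy of $\xi$. Suppose the two functions differ by at most $\varsigma\le1/2$, and along every transcript they differ in at most $N_0$ rounds. Then the laws of the transcripts have total variation distance at most $2\varsigma\sqrt{N_0}$.*

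*Proof.* Fix the random seed of the algorithm. Let $h$ be the square root of the density of $\xi$. It is absolutely continuous on $\mathbb R$, with $\int(h')^2=\pi^2/4$. Therefore

$$\int h(t)h(t-s)\,dt=1-\tfrac12\|h-h(\cdot-s)\|_{L^2}^2\ge1-2s^2.$$

Each round thus has Hellinger affinity at least $1-2\varsigma^2$, and affinity $1$ if the two means agree. By backward induction over the rounds, a continuation with at most $i$ differing rounds has affinity at least $(1-2\varsigma^2)^i$. The full transcripts therefore have affinity $\alpha\ge1-2N_0\varsigma^2$. Their total variation distance is at most $\sqrt{2(1-\alpha)}$. ∎

### 4.1 The terms depending on $\mu$

**Proposition 3.** *For any $n,m\ge1$, finding an $\epsilon$-stationary point requires $N\ge c\mu^{-2}\epsilon^{-2}$ on standard instances with $\psi=\psi(x)$. It requires $N\ge c\mu^{-2}\epsilon^{-4}$ on standard instances satisfying Assumption 4.*

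*Proof.* Fix smooth functions $\phi$ and $Q$ on $\mathbb R$. Let $\phi$ be odd and nondecreasing, with $\phi(t)=t$ on $[0,2]$ and $\phi$ constant on $[3,\infty)$. Let $Q\ge0$ be even and convex, with $Q(0)=0$ and $Q'=1$ on $[2,\infty)$. Consider

$$\mathcal L_\pm(x,y)=Q(x_1)+y_1\phi(x_1)-\mu\|y\|^2\pm f(y_1),$$

where $f$ is odd, $|f''|\le\mu$ and $f'(\epsilon)=3\mu\epsilon$. Both functions are $\mu$-strongly concave in $y$, and $\Phi_\pm\ge0$. Their maximizers $y^*$ lie on the first coordinate axis.

If $x_1\ge0$, then $\partial_{y_1}\mathcal L_+=\phi(x_1)+\mu\epsilon>0$ at $y_1=\epsilon$, so $y_1^*>\epsilon$. Hence

$$\partial_{x_1}\Phi_+(x)=Q'(x_1)+y_1^*\phi'(x_1)>\epsilon.$$

Every $\epsilon$-stationary point of $\Phi_+$ thus has $x_1<0$. Since $\mathcal L_-(x,y)=\mathcal L_+(-x,-y)$, every such point of $\Phi_-$ has $x_1>0$.

Suppose the two objectives are realized with a common loss and with $|\psi_+-\psi_-|\le\varsigma$. An algorithm solving both makes the total variation distance at least $1/3$. By Lemma 5, $N\ge1/(36\varsigma^2)$.

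For the first claim, take

$$l=Q(x_1)+y_1\phi(x_1)-\mu\|y\|^2+y_1\phi(\omega),\qquad\psi_\pm\equiv\pm3\mu\epsilon.$$

Since $|\omega|\le2$, this gives $f(t)=3\mu\epsilon t$ and $\varsigma=6\mu\epsilon$.

For the second, let $\chi$ be a smooth nonincreasing function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $f(t)=3\mu\epsilon t\,\chi(|t|/(C_1\epsilon))$. For a large absolute constant $C_1$ we have $|f''|\le\mu$. Take

$$l=Q(x_1)+y_1\phi(x_1)-\mu\|y\|^2+\omega,\qquad\psi_\pm=\pm f(y_1).$$

Now $\varsigma\le12C_1\mu\epsilon^2$. All four instances are standard. ∎

### 4.2 The leading term

We construct a function that forces an algorithm to find $\Theta(\epsilon^{-2})$ hidden points in order. Since the upper bounds are polynomial in $n$, the construction has to fit in low dimension. We arrange this by reusing blocks of coordinates along a Fibonacci tree.

**The tree.** The root $o$ has height $J\ge2$. A node $a$ of height $j\ge2$ has a left child $a'$ of height $j-1$ and a right child $a''$ of height $j-2$. Nodes of height $0$ or $1$ are leaves. With $\varphi=(1+\sqrt5)/2$, there are $K_0=\Theta(\varphi^J)$ leaves and $K=2K_0-1$ nodes. Put $R_j=(3/2)^j$, and note that $\sqrt\varphi<3/2<\varphi$.

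**The hidden parameters.** The variables are $z=(z_0,\dots,z_J)$ with $z_j\in\mathbb R^q$, and $w\in\mathcal W$, where $\mathcal W$ is a closed ball in $\mathbb R^m$.

Fix a set $U\subset\mathcal B(0,16)\subset\mathbb R^q$ of $2^q$ points with mutual distances above $8$. It exists because the balls of radius $8$ around a maximal separated set cover $\mathcal B(0,16)$. Fix also a set $V\subset\mathcal W$ of $M\ge1$ points with mutual distances above $4$. Each node $a$ has a parameter $u_a\in U$, and each leaf also has a parameter $w_a\in V$.

**The function.** Keep $\chi$ from Proposition 3. Fix smooth nondecreasing functions $s,g,\Omega$ on $[0,\infty)$, all zero on $[0,\frac12]$, such that:

- $s'\ge1$ on $[1,2]$, and $s=3$ on $[3,\infty)$;
- $g'\ge1$ on $[1,40]$, and $g=41$ on $[41,\infty)$;
- $\Omega=0$ on $[0,20]$, and $\Omega'=1$ on $[21,\infty)$.

The radial extensions of these four functions have gradients and Hessians of norm $\mathcal O(1)$ in every dimension. For a node $a$ of height $j$, put

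$$t_a=\|z_j/R_j-u_a\|,\qquad\chi_a=\chi(t_a),\qquad s_a=R_js(t_a),\qquad g_a=R_jg(t_a).$$

For $j\le1$ let $W_j=41R_j$. For $j\ge2$ let $A_j=W_{j-2}+44R_j$ and $W_j=W_{j-1}+A_j+3R_j$.

For a leaf, put $b_a=\chi(\|w-w_a\|)$ and $F_a=g_ab_a$. For a node of height $j\ge2$, put

$$\begin{aligned}E_a&=s_{a''}+(1-\chi_{a''})(F_{a''}+41R_j)+\chi_{a''}g_a,\\F_a&=s_{a'}+(1-\chi_{a'})(F_{a'}+A_j)+\chi_{a'}E_a.\end{aligned}\tag{11}$$

Finally, set

$$F(z,w)=s_o+F_o+\overline\Omega(z),\qquad\overline\Omega(z)=\sum_{j=0}^JR_j\,\Omega(\|z_j\|/R_j).$$

The term $g_a$ reveals the location of $u_a$. At an internal node it is switched on only after both children have been found. At a leaf it is visible only for $w$ near $w_a$.

**Lemma 6.** *We have $F\ge0$, $F(0,w)=\mathcal O(\varphi^J)$, $\|\nabla F\|=\mathcal O(\varphi^{J/2})$ and $\|\nabla^2F\|=\mathcal O(1)$.*

*Proof.* Induction in (11) gives $0\le E_a\le A_j$ and $0\le F_a\le W_j$. Since $W_j=W_{j-1}+W_{j-2}+47R_j$ and $\sum_jR_j\varphi^{-j}<\infty$, we have $W_j=\mathcal O(\varphi^j)$.

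Write $F_a=\alpha'F_{a'}+\alpha''F_{a''}+Z_a$, where $\alpha'=1-\chi_{a'}$ and $\alpha''=\chi_{a'}(1-\chi_{a''})$. The weights are nonnegative and sum to at most $1$. For $i=1,2$, their derivatives of order $i$ are $\mathcal O(R_j^{-i})$, and those of $Z_a$ are $\mathcal O(\varphi^jR_j^{-i})$.

Let $\Gamma_j$ and $H_j$ be the suprema of $\|\nabla F_a\|$ and $\|\nabla^2F_a\|$ over nodes of height at most $j$. Then $\Gamma_1,H_1=\mathcal O(1)$, and the product rule gives

$$\Gamma_j\le\Gamma_{j-1}+\mathcal O(\varphi^j/R_j),\qquad H_j\le H_{j-1}+\mathcal O(\Gamma_{j-1}/R_j+\varphi^j/R_j^2).$$

Thus $\Gamma_j=\mathcal O(\varphi^j/R_j)=\mathcal O(\varphi^{j/2})$. The increments of $H_j$ are $\mathcal O(\varphi^j/R_j^2)$, which is summable. Finally, $s_o+\overline\Omega$ has gradient $\mathcal O(\sqrt J)$ and a block diagonal Hessian of norm $\mathcal O(1)$, and its value at $0$ is at most $3R_J$. ∎

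**Lemma 7.** *If $t_o>2$ at $z$, then every subgradient of $\max_{w\in\mathcal W}F(\cdot,w)$ at $z$ has norm at least $1/5$.*

*Proof.* By Danskin's formula, it suffices to find one unit direction along which $F(\cdot,w)$ has derivative at least $1/5$ for every maximizer $w$.

For a node $a$ of height $j$ with $t_a\ge1$, let $D_a$ be the derivative in the unit direction $(z_j/R_j-u_a)/t_a$ of block $j$. Then $D_as_a\ge0$, $D_ag_a\ge0$ and $D_a\chi_a\le0$. The function $F_a$ involves only blocks $0,\dots,j$, and it involves block $j$ only through a nonnegative multiple of $g_a$. Hence $D_aF_a\ge0$.

Put $v=\|z_j\|/R_j$. If $v\le20$, then $D_a\overline\Omega=0$. Otherwise $D_a\overline\Omega\ge\Omega'(v)\frac{v-16}{v+16}\ge0$, and this is at least $1/5$ when $t_a\ge40$. Together with the choice of $g$, this gives

$$D_a(s_a+g_a+\overline\Omega)\ge1/5\quad\text{whenever }t_a\ge1.\tag{12}$$

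We descend the tree, keeping the following invariant for the current node $a$ of height $j$. We have $t_a>2$, and, with the blocks of index above $j$ held fixed,

$$F=s_a+F_a+\overline\Omega+\text{constant}$$

near $z$ and for all $w$. The root satisfies the invariant.

If $a$ is a leaf, then $g_a>0$, so every maximizer $w$ has $b_a=1$. Then (12) gives the required direction. Otherwise, one of five cases occurs.

1. *$t_{a'}>2$.* Locally $F_a=s_{a'}+F_{a'}+A_j$, so $a'$ satisfies the invariant.

2. *$1\le t_{a'}\le2$.* Neither $s_a$ nor $E_a$ involves block $j-1$. Since $E_a\le A_j$,
$$D_{a'}F\ge D_{a'}s_{a'}-(D_{a'}\chi_{a'})(F_{a'}+A_j-E_a)\ge1.$$

3. *$t_{a'}<1$ and $t_{a''}>2$.* Locally $F_a=s_{a'}+s_{a''}+F_{a''}+41R_j$, so $a''$ satisfies the invariant.

4. *$t_{a'}<1$ and $1\le t_{a''}\le2$.* Locally $F_a=s_{a'}+E_a$. Since $g_a\le41R_j$,
$$D_{a''}F\ge D_{a''}s_{a''}-(D_{a''}\chi_{a''})(F_{a''}+41R_j-g_a)\ge1.$$

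5. *$t_{a'}<1$ and $t_{a''}<1$.* Locally $F_a=s_{a'}+s_{a''}+g_a$, and (12) gives $D_aF\ge1/5$.

The height decreases in cases 1 and 3, so the descent ends with a suitable direction. ∎

**Proposition 4.** *Let $\rho\in[0,1]$ and $n\ge Cm\log^2(1/\epsilon)$. On standard instances with $\rho$-weakly concave $\mathcal L(x,\cdot)$, finding a nearly $\epsilon$-stationary point requires*

$$N\ge c\,\epsilon^{-6}\max\{1,c\sqrt\rho/\epsilon\}^m.$$

*If $n\ge C\log^2(1/\epsilon)$, it requires $N\ge c\epsilon^{-6}$ even on standard instances with $\psi=\psi(x)$.*

*Proof.* **Step 1: scaling.** By Lemma 6, choose an absolute $\beta\in(0,1]$ with $\beta\|\nabla^2F\|\le1$. Set

$$\theta=10\epsilon/\beta,\qquad J=\lfloor\log_\varphi\theta^{-2}\rfloor,\qquad\mathcal W=\mathcal B(0,\sqrt\rho/\theta),\qquad M=\big\lceil\max\{1,\sqrt\rho/(4\theta)\}^m\big\rceil.$$

The covering argument used for $U$ provides a set $V$ of this size. Set further

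$$\varsigma=62\beta\theta^2,\qquad N_0=\lfloor(32\varsigma)^{-2}\rfloor,\qquad\tau=\lfloor MN_0/16\rfloor,\qquad q=\lceil\log_2(16K(K_0\tau+1))\rceil.$$

Then $K_0\tau=\Theta(M\epsilon^{-6})$. The dimension $(J+1)q$ is $\mathcal O(m\log^2(1/\epsilon))$, and it is $\mathcal O(\log^2(1/\epsilon))$ if $\rho=0$. Any further coordinates of $x$ are ignored. Define

$$f(x,y)=\beta\theta^2F(x/\theta,\sqrt\rho\,y/\theta),\qquad l(x,y,\omega)=\omega-\tfrac12\|y\|^2.$$

For the first claim take $\psi=f+\frac12\|y\|^2$, so that $\mathcal L=f$ and $\nabla^2_{yy}\mathcal L\preceq\rho I$. For the second take $\rho=0$ and $\psi=f$, which depends on $x$ alone. In both cases $\Phi=\max_yf(\cdot,y)$, and the instance is standard by Lemma 6. A sample is equivalent to an observation of $f(x,y)+\xi$.

Say that a point *hits* node $a$ if $t_a\le3$ at $z=x/\theta$. By Lemma 7, subgradients of $\Phi$ have norm at least $\beta\theta/5=2\epsilon$ wherever $t_o>2$. Since $\epsilon\le\theta$, every nearly $\epsilon$-stationary point hits the root.

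Choose all parameters $u_a,w_a$ independently and uniformly, and suppose $N\le K_0\tau/4$. Treat the output as query number $N+1$. It suffices to show that it hits the root with probability below $2/3$.

**Step 2: nodes are revealed in order.** Number the nodes $1,\dots,K$ in post-order: left subtree, right subtree, then the node itself.

Expand (11). The term $g_a$, or $g_ab_a$ for a leaf, occurs once. Its coefficient $\pi_a\in[0,1]$ is a product of factors $\chi_e$ and $1-\chi_e$. For $a>1$, this product contains $\chi_{a-1}$. Indeed, if $a$ is internal, then $a-1=a''$. If $a>1$ is a leaf, then it is the first node in the subtree of some right child $e''$, and $a-1=e'$.

For $k<K$, obtain $F^{(k)}$ from $F$ by replacing $\chi_a$ with $0$ and $s_a$ with its maximum value, for all $a\ge k$. Put $F^{(K)}=F$. Then:

- $F^{(k)}=F$ at points that hit no node of index at least $k$;
- $F^{(k)}$ involves only the parameters of nodes $1,\dots,k$;
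- if $k$ is a leaf, then $F^{(k)}=\Psi_k+\pi_kg_kb_k$, where $\Psi_k$ and $\pi_k\in[0,1]$ involve only the parameters of earlier nodes.

Consider an auxiliary experiment with a counter $k$, initially $1$. If a query hits node $k$ and $k<K$, the counter increases by one. The query is then answered using $F^{(k)}$ in place of $F$, with the current value of $k$.

Call a query *lucky* if it hits a node whose index exceeds the counter at its arrival. Until a lucky query occurs, the auxiliary and real experiments agree. Given the auxiliary history and the counter value $k$, the parameters of nodes after $k$ are still uniform. A fixed point hits $a$ for at most one value of $u_a$. Hence

$$\mathbb P(\text{some query is lucky})\le(N+1)K2^{-q}\le1/16.\tag{13}$$

**Step 3: each leaf is expensive.** In the auxiliary experiment, call a leaf $k$ *cheap* if the counter reaches $k$ and leaves it after at most $\tau$ answers. We claim that this has probability at most $3/16$.

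Condition on the earlier parameters and on the history when the counter becomes $k$, including any pending query. The pair $(u_k,w_k)$ is still uniform. Call a query a *visit* if $\|w-w_k\|\le2$, where $w=\sqrt\rho\,y/\theta$. The functions $F^{(k)}$ and $\Psi_k$ differ only at visits. There the mean answers differ by at most $41R_1\beta\theta^2\le\varsigma$.

Continue for $\tau$ answers, repeating the last query if the algorithm stops. Compare three ways of answering:

- $\mathbb P_0$ always uses $\Psi_k$;
- $\mathbb P_1$ always uses $F^{(k)}$;
- $\mathbb P_2$ uses $F^{(k)}$ at the first $N_0$ visits and $\Psi_k$ otherwise.

Let $\mathcal E$ be the event that one of the first $\tau+1$ queries hits $k$, or that more than $N_0$ of the first $\tau$ queries are visits. The conditional probability that $k$ is cheap is at most $\mathbb P_1(\mathcal E)$. Also $\mathbb P_1(\mathcal E)=\mathbb P_2(\mathcal E)$, because these two experiments agree until $\mathcal E$ occurs.

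Under $\mathbb P_0$, the queries are independent of $(u_k,w_k)$, and each is a visit with probability at most $1/M$. A union bound and Markov's inequality give

$$\mathbb P_0(\mathcal E)\le(\tau+1)2^{-q}+\frac{\tau}{MN_0}\le\frac18.$$

Applying Lemma 5 for each value of $(u_k,w_k)$ gives $\mathbb P_2(\mathcal E)\le\frac18+2\varsigma\sqrt{N_0}\le\frac3{16}$. This proves the claim.

**Step 4: conclusion.** Suppose no query is lucky and the output hits the root. Then the counter has reached $K$, so it has passed every leaf. Since $N\le K_0\tau/4$, at least $3K_0/4$ leaves are cheap. By Step 3 and Markov's inequality, this has probability at most $1/4$.

Together with (13), the average success probability is at most $5/16$. The algorithm therefore fails to solve some instance. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $\mu\in(0,1]$, $\rho\in[0,1]$, $m\ge1$ and $n\ge C\log^2(1/\epsilon)$. The bounds below hold for every randomized algorithm that draws at most $N$ samples and solves the stated class.*

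*(i) On standard instances with $\psi=\psi(x)$, near $\epsilon$-stationarity requires $N\ge c\epsilon^{-6}$, and $\epsilon$-stationarity requires*

$$N\ge c(\epsilon^{-6}+\mu^{-2}\epsilon^{-2}).$$

*(ii) On standard instances satisfying Assumption 4, $\epsilon$-stationarity requires*

$$N\ge c(\epsilon^{-6}+\mu^{-2}\epsilon^{-4}).$$

*(iii) If $n\ge Cm\log^2(1/\epsilon)$, then on standard instances with $\rho$-weakly concave $\mathcal L(x,\cdot)$, near $\epsilon$-stationarity requires*

$$N\ge c\,\epsilon^{-6}\max\{1,c\sqrt\rho/\epsilon\}^m.$$

*Proof.* An $\epsilon$-stationary point is nearly $\epsilon$-stationary, and standard instances with $\psi=\psi(x)$ satisfy Assumption 4. Combine Propositions 3 and 4, using that the larger of two bounds is at least half their sum. ∎

Theorems 1 and 2 establish the table in Section 1. They do not determine the best polynomial dependence on $n$ and $m$, or the leading term when $n$ stays fixed as $\epsilon\to0$.
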